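\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\T}{^\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\Ab}{{\mathsf A}}
\newcommand{\e}{\mathbf e}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\irg}[2]{[{#1}\!:\!{#2}]}

\begin{document}

\title{Large Common Cliques of Perfect Graphs under Adversarial Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the adversarial maximum clique problem of Bomze, Faccio, Rinaldi and Spisso, a seeker looks for a largest vertex set that is a clique in each of $m$ graphs on the same $n$ vertices. We ask how much of the tractability of the individual graphs survives in this game. Suppose that all the graphs are perfect and that a largest common clique has $\omega$ vertices. We give a deterministic algorithm that finds a common clique with at least $\omega^{(1-\eps)/(2m)}$ vertices, in quasi-polynomial time for fixed $m$ and $\eps$. The decay of the exponent in $m$ is nearly optimal: under the randomized Exponential Time Hypothesis, no algorithm that works for all $m$, within a time bound of the same form, attains an exponent of order $m^{-1+\eta}$ with $\eta>0$. For two perfect graphs we obtain the approximation ratio $n^{3/7+\eps}$ in quasi-polynomial time, below the gap $\sqrt n$ of the natural convex relaxation. The main tool is a decomposition of every odd-hole-free graph into polylogarithmically many parts in which adjacency forces one of two set inclusions. It also shows that every perfect graph has a complete or anticomplete pair of sets of size $n/(\log n)^{O(1)}$.
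\end{abstract}

\section{Introduction}
\label{sec:intro}
For integers $a\le b$ we write $\irg ab=\{a,\dots,b\}$, and $\log$ is the binary logarithm. We consider simple graphs $\G$ on $V=\irg1n$, $n\ge2$, with adjacency matrix $\Ab_\G$ and clique number $\omega(\G)$. The subgraph induced by $W\subseteq V$ is $\G[W]$. The set $N[v]$ consists of $v$ and its neighbors, and $N[P]=\bigcup_{v\in P}N[v]$. Two disjoint vertex sets are \emph{complete} to each other if all edges between them are present, and \emph{anticomplete} if none is. A \emph{hole} is an induced cycle of length at least four. A graph is \emph{perfect} if chromatic number and clique number agree on each of its induced subgraphs. Complements of perfect graphs are perfect~\cite{Lovasz}, so neither a perfect graph nor its complement has a hole of odd length.

In~\cite{MS}, Motzkin and Straus showed that the maximum of $\x\T\Ab_\G\x$ over the simplex $\Delta^V=\{\x\in\R^n_+:\e\T\x=1\}$ is $1-1/\omega(\G)$; here $\e$ is the all-ones vector. This program and its regularization~\cite{Bomze} underlie many clique heuristics. On arbitrary graphs, however, very little can be promised about the size of the clique found. For each $\eps>0$ it is NP-hard to distinguish $\omega(\G)\ge n^{1-\eps}$ from $\omega(\G)\le n^{\eps}$~\cite{Hastad,Zuck07}. Hence no algorithm with quasi-polynomial running time $\exp((\log n)^{O(1)})$ guarantees any fixed positive power of $\omega(\G)$, unless all of NP can be solved in such time. The principal tractable case is that of perfect graphs, for which Gr\"otschel, Lov\'asz and Schrijver~\cite{GLS} compute a maximum clique in polynomial time.

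In~\cite{BFRS}, Bomze, Faccio, Rinaldi and Spisso introduced an adversarial version of the problem. An adversary holds graphs $\G_1,\dots,\G_m$ on $V$, which we call \emph{scenarios}. A seeker proposes vertex sets and is shown, for each of them, a scenario in which the set spans the fewest edges. The goal is a largest \emph{common clique}, that is, a largest clique of the \emph{backbone} $\G_{bb}=\G_1\cap\dots\cap\G_m$. The authors give a penalized max-min formulation of Motzkin--Straus type and a Frank--Wolfe method with stationarity guarantees. Their evidence that the method finds large common cliques is experimental.

This paper is about guarantees on the size. By the hardness result above, these need an assumption on the scenarios, and the natural one is that each scenario on its own is perfect. All the difficulty is then due to the adversary. Can a few perfect scenarios make the problem as intractable as it is on arbitrary graphs? We show that they cannot, and we determine, up to a factor $m^{o(1)}$, how the attainable power of the optimum decays with $m$.

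Unions and intersections of perfect graphs have been studied since the work of Gy\'arf\'as~\cite{Gyarfas}, mostly with regard to coloring; his problem on unions was recently settled in~\cite{CvB}. On the algorithmic side, the approximation ratio $2m$ is attainable when the complements of the scenarios are interval graphs~\cite{BarYehuda}. In~\cite{BTTW}, ratios of the form $n^{1-c}$ were related to the Erd\H os--Hajnal property; such a ratio says nothing when the optimum is below $n^{1-c}$. In~\cite{FoxPach}, Fox and Pach obtained approximation algorithms for intersection graphs of curves by recursing on complete and anticomplete pairs. For comparability graphs, Fox~\cite{Fox} showed that a pair of one of these two kinds exists with sets of size $\Omega(n/\log n)$, and that this is best possible. Scott, Seymour and Spirkl~\cite{SSS} proved his conjecture that $n^{1-o(1)}$ is attainable in all perfect graphs. We know of no earlier algorithm that guarantees a fixed power of the optimum for two arbitrary perfect scenarios in quasi-polynomial time.

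\subsection{Preliminary formulation}
\label{subsec:prelim}
We put $\omega:=\omega(\G_{bb})$. The \emph{conflict graph} $\HH_i$ is the complement of $\G_i$, so the common cliques are the stable sets of $\HH_1\cup\dots\cup\HH_m$. We will use only the following consequence of perfection.

\begin{definition}
A graph is \emph{admissible} if it does not contain two holes whose lengths differ by one.
\end{definition}

Graphs without odd holes are admissible, and so are graphs without even holes. Induced subgraphs of admissible graphs are admissible.

For perfect scenarios there is an obvious convex relaxation. Let $\mathcal P(\G)$ be the convex hull of the $0/1$ incidence vectors of the cliques of $\G$, and consider
\begin{equation}\label{lp}
\max\{\e\T\z:\ \z\in\mathcal P(\G_1)\cap\dots\cap\mathcal P(\G_m)\}\,.
\end{equation}
By~\cite{GLS}, one can compute in polynomial time an optimal $\z$ and, for each $i$, a representation of $\z$ as a convex combination of at most $n+1$ cliques of $\G_i$. Draw one clique independently from each combination. Their intersection is a common clique of expected size $\sum_v z_v^m\ge n(\omega/n)^m$. Trying all $(n+1)^m$ outcomes therefore gives, for fixed $m$, a polynomial-time algorithm with approximation ratio at most
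\begin{equation}\label{lpratio}
\min\{\omega,\,(n/\omega)^{m-1}\}\le n^{1-1/m}\,.
\end{equation}
This procedure may return a single vertex whenever $\omega\le n^{1-1/m}$, and no rounding can do better relative to the value of~\eqref{lp}.

To see this, take $V=\irg1k^m$, and join two vertices in $\HH_i$ if the first coordinate in which they differ is the $i$-th. Each $\HH_i$ is a disjoint union of complete multipartite graphs, so each $\G_i$ is perfect. The $k$ sets on which the $i$-th coordinate is constant are cliques of $\G_i$. Thus $\z=\e/k$ is feasible in~\eqref{lp} and has value $n^{1-1/m}$, whereas $\omega=1$.

Coloring the backbone does not provide a useful bound either. Given a strict partial order $<$, write $u\ll v$ if $u<w<v$ for some $w$. This is again a strict partial order. Let $\G_1$ be the comparability graph of $<$, and let $\G_2$ be the complement of the comparability graph of $\ll$. Both are perfect, and their backbone is the Hasse diagram of $<$. It has no triangle, yet its chromatic number can be of order $n^{1/4}$~\cite{SukTomon}.

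\subsection{Contributions}
Our results are the following.
\begin{itemize}
\item First, we prove a decomposition theorem (Theorem~\ref{thm:labels}). Every admissible graph can be split into $O(\log^6n)$ classes, and each vertex can be labeled with two nonempty subsets of its closed neighborhood, so that adjacent vertices of one class have nested first labels or nested second labels. As a by-product, the bound $n^{1-o(1)}$ of~\cite{SSS} for perfect graphs improves to $n/(\log n)^{O(1)}$ (Corollary~\ref{cor:pure}).

\item Second, and this is the main result, we find a common clique with at least
$$\omega^{(1-\eps)/(2m)}$$
vertices whenever all conflict graphs are admissible, in particular whenever all scenarios are perfect (Theorem~\ref{thm:main}). The algorithm is deterministic and takes time $\exp\big((2^m\log n)^{O(m/\eps)}\big)$, which is quasi-polynomial for fixed $m$ and $\eps$. A seeker who does not know the scenarios needs at most $m+1$ answers from the adversary. For every fixed number $m\ge2$ of perfect scenarios, we also improve the ratio $n^{1-1/m}$ in~\eqref{lpratio} by a power of $n$, in quasi-polynomial time (Corollary~\ref{cor:ratio}).

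\item Third, we show that under the randomized Exponential Time Hypothesis the exponent cannot be raised to order $m^{-1+\eta}$, for any $\eta>0$, within time $\exp\big((2\log n)^{\mathrm{poly}(m)}\big)$ (Theorem~\ref{thm:hard}). This concerns algorithms that work for all $m$, since in the hard instances $m$ grows slowly with $n$. We do not determine the best exponent for a fixed $m$.
\end{itemize}

Section~\ref{sec:labels} contains the decomposition and the rounding step derived from it. The algorithm is described and analyzed in Section~\ref{sec:alg}, the lower bound is proved in Section~\ref{sec:hard}, and Section~\ref{sec:concl} lists some open questions.

\section{Nested labels lead to large common multipartite subgraphs}
\label{sec:labels}
Throughout the paper we use
$$L:=\lfloor\log n\rfloor+1\,,\qquad \kappa:=\frac1{4L}\,,\qquad R:=4L^2\,.$$
Note that $(1+\kappa)^R\ge2^L>n$.

\subsection{Balanced separators with two sides}
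Let $\HH$ be any graph with at most $n$ vertices. A \emph{ball of radius $r$ in $X$} is the set of vertices at distance at most $r$ from some center, distances being measured in $\HH[X]$. Its \emph{boundary} is the set of vertices of $X$ at distance exactly $r+1$. Call the ball \emph{thin} if its boundary has at most $\kappa$ times as many vertices as the ball. Since $(1+\kappa)^R>n$, for each center, among any $R$ consecutive radii there is one that gives a thin ball.

The next lemma combines this familiar ball-growing argument~\cite{Awerbuch} with a variant of the path argument of Gy\'arf\'as~\cite{Gyarfas}.

\begin{lemma}\label{lem:sep}
For every nonempty vertex set $W$ of $\HH$ one can find in polynomial time disjoint sets $Z,Y,S\subseteq W$ such that
\begin{itemize}
\item[(a)] each component of $\HH[W\setminus(Z\cup Y\cup S)]$ has at most $|W|/2$ vertices;
\item[(b)] $|Z|\le2\kappa|W|$, and $Y\subseteq N[y]$ for some $y\in W$;
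\item[(c)] if $S\ne\emptyset$, there are anticomplete sets $P_1,P_2\subseteq W\setminus S$, each inducing a connected graph of diameter at most $4R$, such that every vertex of $S$ has a neighbor in $P_1$ and a neighbor in $P_2$.
\end{itemize}
The vertex $y$ and the sets $P_1,P_2$ are found as well.
\end{lemma}

\begin{proof}
Call $X\subseteq W$ \emph{heavy} if some ball of radius $R$ in $X$ has more than $|W|/2$ vertices, and \emph{light} otherwise. Subsets of light sets are light.

From a light set $X$ we can delete at most $\kappa|X|$ vertices so that all remaining components have at most $|W|/2$ vertices. Indeed, take a thin ball of radius less than $R$, set it aside, delete its boundary, and repeat on what is left. The balls set aside are pairwise anticomplete, and each has at most $|W|/2$ vertices. If $W$ is light, this proves the lemma with $Y=S=\emptyset$.

Now let $W$ be heavy. Choose a ball of radius $R$ in $W$ with more than $|W|/2$ vertices, and list them as $v_1,\dots,v_p$ by nondecreasing distance from the center. Put
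$$X_i:=W\setminus N[\{v_1,\dots,v_i\}]\,,\qquad i\in\irg0p\,.$$
The set $X_0=W$ is heavy, and $X_p$ is light because $|X_p|<|W|/2$. Choose $i$ such that $X_i$ is heavy and $X_{i+1}$ is light. Let $P_1:=\{v_1,\dots,v_i\}$. Let $P_2$ be a thin ball in $X_i$, of radius between $R$ and $2R$, with more than $|W|/2$ vertices. Denote its boundary by $Z_1$, and define
$$S:=N[P_2]\cap(W\setminus X_i)\,,\qquad Y:=P_2\cap N[v_{i+1}]\,.$$
The set $P_2\setminus Y$ lies in $X_{i+1}$, so it is light. Let $Z_2$ be the set deleted from it by the procedure above, and put $Z:=Z_1\cup Z_2$. The sets $Z,Y,S$ are disjoint, and (b) holds with $y=v_{i+1}$.

Every vertex of $W\setminus P_2$ with a neighbor in $P_2$ belongs to $Z_1\cup S$. Hence each remaining component either lies in $P_2\setminus(Y\cup Z_2)$ or is disjoint from $P_2$. In both cases it has at most $|W|/2$ vertices, which gives (a).

Finally, let $S\neq\emptyset$, so that $i\ge1$. The graph $\HH[P_1]$ is connected with diameter at most $2R$, by the ordering of the $v_j$, and $\HH[P_2]$ is connected with diameter at most $4R$. As $P_2\subseteq X_i$, the sets $P_1$ and $P_2$ are anticomplete. In particular $S$ is disjoint from both. Since $S\subseteq N[P_1]\cap N[P_2]$, assertion (c) follows. \qed
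\end{proof}

\subsection{The role of holes of consecutive lengths}
We next show that a set with two sides, as in Lemma~\ref{lem:sep}(c), is very restricted in an admissible graph. Controlling the lengths of holes through distance levels is a standard device in the study of $\chi$-boundedness; see, e.g.,~\cite{ScottSeymour}. Two sets are called \emph{nested} if one of them contains the other, equality being allowed.

\begin{lemma}\label{lem:holes}
Let $\HH$ be admissible, let $S,P_1,P_2$ be as in Lemma~\ref{lem:sep}(c), and fix $r\in S$. For $\sigma\in\{1,2\}$ and $u\in P_\sigma$, let $\ell_\sigma(u)$ be the distance from $r$ to $u$ in $\HH[P_\sigma\cup\{r\}]$. For $t\in S\setminus N[r]$ define
\begin{align*}
a_\sigma(t)&:=\min\{\ell_\sigma(u):u\in P_\sigma\cap N[t]\}\in\irg1{4R+1}\,,\\
D^\sigma_t&:=\{u\in P_\sigma\cap N[t]:\ell_\sigma(u)=a_\sigma(t)\}\,.
\end{align*}
If $s,t\in S\setminus N[r]$ are adjacent and $a_\sigma(s)=a_\sigma(t)$ for both $\sigma$, then
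$$D^1_s\subseteq D^1_t\qquad\text{or}\qquad D^2_t\subseteq D^2_s\,.$$
\end{lemma}

\begin{proof}
Write $a_\sigma$ for the common value of $a_\sigma(s)$ and $a_\sigma(t)$. For each $u\in P_\sigma$ with $\ell_\sigma(u)=a_\sigma$, fix a shortest path $Q(u)$ from $r$ to $u$ in $\HH[P_\sigma\cup\{r\}]$. This path is induced and has length $a_\sigma$. Neither $s$ nor $t$ has a neighbor on it other than possibly $u$, because they are not adjacent to $r$ and the inner vertices have $\ell_\sigma<a_\sigma$. Moreover, $u$ is adjacent to $s$ if and only if $u\in D^\sigma_s$, and likewise for $t$.

Take any $u_1\in D^1_s$ and $u_2\in D^2_s$. Since $P_1$ and $P_2$ are anticomplete, $Q(u_1)$, $s$ and $Q(u_2)$ form a hole of length $a_1+a_2+2$.

If the assertion fails, there are $u_1'\in D^1_s\setminus D^1_t$ and $u_2'\in D^2_t\setminus D^2_s$. Then $u_1'$ is not adjacent to $t$, and $u_2'$ is not adjacent to $s$. So $Q(u_1')$, $s$, $t$ and $Q(u_2')$ form a hole of length $a_1+a_2+3$. This contradicts admissibility. \qed
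\end{proof}

\begin{theorem}\label{thm:labels}
Let $\HH$ be an admissible graph with at most $n$ vertices. In polynomial time one can partition its vertices into at most $300L^6$ classes, and assign to each vertex $t$ two nonempty labels $D^1_t,D^2_t\subseteq N[t]$, with the following property. If $s$ and $t$ are adjacent and lie in the same class, then $D^1_s,D^1_t$ are nested or $D^2_s,D^2_t$ are nested.
\end{theorem}

\begin{proof}
We proceed in rounds. A round starts with the set $W_0$ of vertices not yet labeled, which is \emph{processed at level} $0$. To process a nonempty set $W$ at level $j$, apply Lemma~\ref{lem:sep} to it, choose $r\in S$ if $S\ne\emptyset$, and assign types and labels as follows:
\begin{itemize}
\item the vertices of $Y$ get type I, and both their labels are $\{y\}$;
\item the vertices of $S\cap N[r]$ get type II, and both their labels are $\{r\}$;
\item each $t\in S\setminus N[r]$ gets type $(a_1(t),a_2(t))$ and the labels of Lemma~\ref{lem:holes}.
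\end{itemize}
The vertices of $Z$ are postponed to the next round. Each component of $\HH[W\setminus(Z\cup Y\cup S)]$ is processed at level $j+1$.

Sets processed at level $j$ have at most $n/2^j$ vertices, so a round has at most $L$ levels. The sets processed at one level are disjoint and pairwise anticomplete. Hence a round postpones at most $2\kappa L|W_0|=|W_0|/2$ vertices, and there are at most $L$ rounds.

Put two vertices in the same class if they were labeled in the same round, at the same level and with the same type. The number of classes is at most
$$L^2\big((4R+1)^2+2\big)\le300L^6\,.$$
Adjacent vertices of one class were labeled while processing the same set $W$. For types I and II their labels coincide, and for the other types Lemma~\ref{lem:holes} applies. \qed
\end{proof}

\subsection{Rounding a point of the simplex}
We return to $m$ scenarios. From now on $N[v]$ refers to $\HH_1\cup\dots\cup\HH_m$. For a vector $\x$ and $B\subseteq V$ we write $\x[B]:=\sum_{v\in B}x_v$. We will round points $\x\in\Delta^V$ that satisfy
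\begin{equation}\label{sparse}
[\Ab_{\G_{bb}}\x]_v=1-\x[N[v]]\ge1-\delta\qquad\text{for all }v\in\supp(\x)\,.
\end{equation}
Such a point has Motzkin--Straus value at least $1-\delta$ in every scenario. On an arbitrary graph this only yields a clique with $1/\delta$ vertices. In the admissible case we obtain pairwise complete \emph{sets} of substantial weight, inside which the search can be continued independently.

Put $d:=2m$. For a power of two $q\ge2$, define
\begin{equation}\label{params}
\Gamma:=2^{4d+11}L^4q\,,\qquad \rho:=\tfrac12\,\Gamma^{-d}\,,\qquad \delta:=\Gamma^{-2d}\,.
\end{equation}
The proof below isolates one element of each label by hashing, in the manner of Valiant and Vazirani~\cite{VV}.

\begin{proposition}\label{prop:round}
Let $\HH_1,\dots,\HH_m$ be admissible, and let $\x\in\Delta^V$ satisfy~\eqref{sparse} with $\delta$ as in~\eqref{params}. Then there are disjoint sets $B_1,\dots,B_q\subseteq\supp(\x)$, pairwise complete in $\G_{bb}$, with $\x[B_j]\ge\rho$ for all $j$. They can be found deterministically with $(n\Gamma)^{O(d)}$ arithmetic operations.
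\end{proposition}

\begin{proof}
Let $W:=\supp(\x)$, and apply Theorem~\ref{thm:labels} to each $\HH_i[W]$. Every $t\in W$ then has $m$ classes and $d$ nonempty labels $D^\sigma_t\subseteq N[t]\cap W$, $\sigma\in\irg1d$. As $u\in D^\sigma_t$ implies $t\in N[u]$, condition~\eqref{sparse} gives
\begin{equation}\label{load}
\x[\{t\in W:u\in D^\sigma_t\}]\le\delta\qquad\text{for all }u\in W\text{ and all }\sigma\,.
\end{equation}
Group the vertices by their $m$ classes and by the $d$ numbers $\lfloor\log|D^\sigma_t|\rfloor$. There are at most $(300L^8)^m\le(32L^4)^d$ groups, so one group $U$ has weight
$$M:=\x[U]\ge(32L^4)^{-d}\,.$$
There are powers of two $k_\sigma$ with $k_\sigma\le|D^\sigma_t|<2k_\sigma$ for all $t\in U$.

Put $b:=2^{4d+3}q$, so that $\Gamma=32L^4\cdot8b$. Independently for each $\sigma$, choose a random map $h_\sigma:W\to\irg1{4k_\sigma b}$ whose values are uniform and pairwise independent. For $j\in\irg1b$, let $F(t,\sigma,j)$ be the event that exactly one $u\in D^\sigma_t$ has $h_\sigma(u)\le b$, and that this element has $h_\sigma(u)=j$. Define
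$$B_j:=\{t\in U: F(t,\sigma,j)\text{ occurs for all }\sigma\}\,,\qquad j\in\irg1b\,.$$

These sets are disjoint. Let $s\in B_j$ and $t\in B_{j'}$ with $j\ne j'$. For each $\sigma$, the label $D^\sigma_s$ has an element with hash value $j$ while $D^\sigma_t$ has none, and symmetrically for $j'$. Thus $D^\sigma_s$ and $D^\sigma_t$ are not nested for any $\sigma$. Since $s$ and $t$ share all their classes, Theorem~\ref{thm:labels} shows that they are adjacent in no $\HH_i$. So the sets $B_j$ are pairwise complete in $\G_{bb}$.

It remains to estimate their weights. By pairwise independence and the union bound,
$$\Pr F(t,\sigma,j)\ge\frac{|D^\sigma_t|}{4k_\sigma b}\Big(1-\frac{|D^\sigma_t|-1}{4k_\sigma}\Big)\ge\frac1{8b}\,,$$
and therefore
\begin{equation}\label{first}
\E\,\x[B_j]\ge M(8b)^{-d}\ge2\rho\,.
\end{equation}
If both $F(s,\sigma,j)$ and $F(t,\sigma,j)$ occur, then some $u\in D^\sigma_s$ and some $u'\in D^\sigma_t$ have hash value $j$. Distinguishing $u\ne u'$ from $u=u'$, we get for all $s,t\in U$, including $s=t$,
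$$\Pr\big(F(s,\sigma,j)\cap F(t,\sigma,j)\big)\le\frac1{4b^2}+\theta_\sigma(s,t)\,,\qquad
\theta_\sigma(s,t):=\frac{|D^\sigma_s\cap D^\sigma_t|}{4k_\sigma b}\,.$$
Each of these upper bounds is at most one, so their product over $\sigma$ is at most $(2b)^{-2d}+\sum_\sigma\theta_\sigma(s,t)$. By~\eqref{load},
$$\sum_{t\in U}x_t\,\theta_\sigma(s,t)\le\frac{|D^\sigma_s|\,\delta}{4k_\sigma b}\le\delta\,.$$
Moreover $d\delta\le(\Gamma^2/2)^{-d}\le(128L^4b^2)^{-d}\le M(2b)^{-2d}$. It follows that
\begin{equation}\label{second}
\E\big(\x[B_j]^2\big)\le M^2(2b)^{-2d}+d\delta M\le2M^2(2b)^{-2d}\,.
\end{equation}
The Paley--Zygmund inequality, together with~\eqref{first} and~\eqref{second}, yields
$$\Pr\big(\x[B_j]\ge\rho\big)\ge\frac14\cdot\frac{(8b)^{-2d}}{2\,(2b)^{-2d}}=2^{-4d-3}\,.$$
The expected number of sets of weight at least $\rho$ is thus at least $2^{-4d-3}b=q$, and some outcome has $q$ of them.

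To find this outcome, identify $W$ with a subset of a field of characteristic two whose order lies between $4nb$ and $8nb$. Let $h_\sigma$ be a uniformly random affine function on this field, truncated to $\log(4k_\sigma b)$ bits. Its values are uniform and pairwise independent. There are at most $(8nb)^{2d}$ outcomes in total, and we try them all. \qed
\end{proof}

Before using this proposition algorithmically, we record what it gives for a single graph. By~\cite{Fox}, the following bound is best possible up to the power of the logarithm.

\begin{corollary}\label{cor:pure}
There is a constant $C$ such that every perfect graph with $n\ge2$ vertices has two disjoint sets, each of size at least $n/(2\log n)^C$, that are complete or anticomplete to each other.
\end{corollary}

\begin{proof}
We use the following consequence of~\cite{CSSS} and~\cite{BFP}. There is a constant $c$ such that, for all $\xi\in(0,\frac12)$, each $n$-vertex graph with no hole of length five has a set $W$ of at least $\xi^cn$ vertices on which the graph or its complement has maximum degree at most $\xi|W|$.

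Take $m=1$ and $q=2$ in~\eqref{params}, and let $\xi=\delta/2$. Let $\HH_1$ be the given graph or its complement, whichever has small degrees on $W$. It is perfect, hence admissible. If $|W|\ge2/\delta$, the uniform distribution on $W$ satisfies~\eqref{sparse}, and Proposition~\ref{prop:round} provides the two sets, each of size at least $\rho\,\xi^cn$. Otherwise $n\le\xi^{-c-1}$, and two single vertices suffice. Since $1/\rho$ and $1/\xi$ are bounded by fixed powers of $2\log n$, the claim follows. \qed
\end{proof}

\section{A branching and reweighting algorithm for the common clique problem}
\label{sec:alg}

\subsection{Preliminaries}
Common cliques found in the sets $B_1,\dots,B_q$ of Proposition~\ref{prop:round} can be merged into one. Two obstacles stand in the way of a recursion. The current point $\x$ may violate~\eqref{sparse}, and a set of large weight may contain few vertices of an optimal clique.

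We meet the first obstacle by branching on a violating vertex, as in the Kleitman--Winston algorithm~\cite{KW}; see~\cite{CPPT} for a related use in approximation algorithms. We meet the second by multiplicative reweighting~\cite{LW}: when the recursion fails in a set, the weight of that set is halved. A single potential will bound the number of steps of both kinds.

Fix $\eps\in(0,1)$. Let $q$ be the least power of two with $q\ge(2^{4d+13}L^4)^{1/\eps}$, take $\Gamma,\rho,\delta$ from~\eqref{params}, and put
$$\lambda:=8/\rho=16\,\Gamma^d\,,\qquad T:=\lfloor\delta^{-1}\ln n\rfloor+1\,,\qquad k_0:=2T\,.$$
We have $4\Gamma\le q^{1+\eps}$ and $d\ge2$. Consequently
\begin{equation}\label{rel}
\lambda\le q^{d(1+\eps)}\,,\qquad \lambda\le k_0\,,\qquad \delta\le\rho/4\,.
\end{equation}

\subsection{Algorithmic scheme}
The recursive procedure is given in Algorithm~\ref{alg}. It keeps a stack of states $(X,\w,\tau)$, where $X$ is the set of surviving vertices, $\w$ is a vector of positive weights, and $\tau$ is a counter.

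\begin{algorithm}[ht]
\caption{\textsc{Search}$(W,j)$}
\label{alg}
\begin{algorithmic}[1]
\If{$j=0$}
  \State \Return a common clique of size $k_0$ in $W$, found by enumeration, or \textsc{fail} if none exists
\EndIf
\State Start a stack with the state $(W,\e,0)$
\While{the stack is not empty}
  \State Remove a state $(X,\w,\tau)$ from the stack
  \If{$X\ne\emptyset$ and $\tau<T$}
    \State Set $x_v=w_v/\w[X]$ for $v\in X$, and $x_v=0$ otherwise
    \If{some $v\in X$ has $\x[N[v]]>\delta$}
      \State Add $(X\setminus\{v\},\w,\tau)$ and $(X\setminus N[v],\w,\tau+1)$ to the stack
    \Else
      \State Compute $B_1,\dots,B_q$ from $\x$ by Proposition~\ref{prop:round}
      \State Call \textsc{Search}$(B_i,j-1)$ for all $i\in\irg1q$
      \State \textbf{if} no call fails \textbf{then return} the union of the $q$ results
      \State Halve $\w$ on one set $B_i$ whose call failed, and add $(X,\w,\tau+1)$ to the stack
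    \EndIf
  \EndIf
\EndWhile
\State \Return \textsc{fail}
\end{algorithmic}
\end{algorithm}

The complete method first finds, by enumeration, a largest common clique among those with at most $k_0$ vertices. It then calls \textsc{Search}$(V,j)$ for every $j\ge0$ with $k_0\lambda^j\le n$, and outputs the largest common clique obtained.

\subsection{Theoretical guarantees}

\begin{proposition}\label{prop:search}
Let $\HH_1,\dots,\HH_m$ be admissible. Then \textsc{Search}$(W,j)$ either fails or returns a common clique of size $k_0q^j$ contained in $W$. It does not fail if $W$ contains a common clique of size $k_0\lambda^j$.
\end{proposition}

\begin{proof}
Each new state has a smaller set $X$ or a larger counter $\tau$ than its parent, so the procedure terminates. We use induction on $j$, the case $j=0$ being clear. The first assertion holds because the sets $B_i$ are disjoint and pairwise complete in $\G_{bb}$.

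For the second, let $j\ge1$, let $K\subseteq W$ be a common clique of size $k=k_0\lambda^j$, and suppose that the procedure fails. Then every state that it creates is examined. We follow one chain of states, starting from the initial one. At a branching on $v$ we pass to $(X\setminus N[v],\w,\tau+1)$ if $v\in K$, and to $(X\setminus\{v\},\w,\tau)$ otherwise. At a halving step we pass to the only successor.

For $v\in K$ we have $N[v]\cap K=\{v\}$. Hence, along the chain,
$$|X\cap K|\ge k-\tau\ge k-T\ge k/2\,.$$
So $X$ never becomes empty, and the chain ends in a state $(X,\w,T)$. Let $h$ be the number of halving steps on the chain. The other $T-h$ increments of $\tau$ are deletions of neighborhoods.

Deleting a neighborhood multiplies the total weight of the surviving vertices by at most $1-\delta$. A halving step multiplies it by at most $1-\rho/2$, and no step increases it. In the last state, therefore,
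\begin{equation}\label{upper}
\w[X]\le n\exp\big(-(T-h)\delta-h\rho/2\big)\,.
\end{equation}
By the induction hypothesis, a set whose call failed contains fewer than $k/\lambda=\rho k/8$ vertices of $K$. So the vertices of $K$ were halved at most $h\rho k/8$ times in total. At least $k/2$ of them survive, and one of these was halved at most $h\rho/4$ times. Thus
\begin{equation}\label{lower}
\w[X]\ge2^{-h\rho/4}\ge\exp(-h\rho/4)\,.
\end{equation}
Combining~\eqref{upper}, \eqref{lower} and~\eqref{rel}, we arrive at
$$\ln n\ge(T-h)\delta+h\rho/4\ge T\delta\,,$$
which contradicts the definition of $T$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\G_1,\dots,\G_m$ be graphs on $n$ vertices whose complements are admissible, for instance perfect graphs, and let $\eps\in(0,1)$. A common clique with at least $\omega^{(1-\eps)/(2m)}$ vertices can be found deterministically in time
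$$\exp\big((2^m\log n)^{O(m/\eps)}\big)\,.$$
The same holds if the scenarios are known only to an adversary who answers each proposed vertex set by disclosing a scenario in which that set spans the fewest edges. In that case at most $m+1$ proposals are needed.
\end{theorem}

\begin{proof}
If $\omega\le k_0$, the enumeration finds an optimal solution. Otherwise choose $j\ge0$ with $k_0\lambda^j\le\omega<k_0\lambda^{j+1}$. By Proposition~\ref{prop:search}, the output has at least $k_0q^j$ vertices. Put $\theta:=(1-\eps)/d\le\frac12$. By~\eqref{rel} we have $\lambda^\theta\le q$ and $(k_0\lambda)^\theta\le k_0$, so that
$$\omega^\theta\le(k_0\lambda)^\theta\,\lambda^{j\theta}\le k_0q^j\,.$$

We turn to the running time. Each enumeration takes time $n^{O(T)}$. The procedure \textsc{Search} is called only if $k_0\le n$, in which case $q,\Gamma,T\le n$. Within one call, a maximal chain of states is determined by the set of vertices whose neighborhoods are deleted along it, and this set has at most $T$ elements. Hence there are at most $(n+1)^T$ maximal chains, each with at most $n+T+1$ states. The weights are powers of two between $2^{-T}$ and $1$, so a state costs time $n^{O(d)}$ and at most $q$ recursive calls. The recursion has depth at most $\log n$. The total time is thus $n^{O(T\log n)}$, where $T=(2^m\log n)^{O(m/\eps)}$.

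Finally, suppose that the scenarios are hidden. The seeker first proposes $V$. From then on, the seeker runs the algorithm on the $m'\le m$ scenarios disclosed so far and proposes its output. These scenarios have a common clique of size $\omega$, so every proposal has at least $\omega^{(1-\eps)/(2m)}$ vertices. If a proposal is a clique in the scenario returned, then it is a clique in all scenarios, and the seeker stops. Otherwise the scenario returned is a new one, which can happen at most $m$ times. \qed
\end{proof}

Relaxation~\eqref{lp} works well when $\omega$ is close to $n$, and Theorem~\ref{thm:main} takes over when it is not.

\begin{corollary}\label{cor:ratio}
For fixed $m\ge2$ and $\eps>0$, the maximum common clique of $m$ perfect graphs can be approximated in quasi-polynomial time within the ratio $n^{\gamma_m+\eps}$, where
$$\gamma_m=\frac{(m-1)(2m-1)}{2m^2-1}<1-\frac1m\,.$$
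In particular, $\gamma_2=3/7$.
\end{corollary}

\begin{proof}
We may assume $\eps<1$. Write $\omega=n^\alpha$, and keep the better of the solutions given by Theorem~\ref{thm:main} and by the rounding of~\eqref{lp}. By~\eqref{lpratio}, the exponent of the ratio is at most
$$\min\Big\{\Big(1-\frac1{2m}\Big)\alpha,\ (m-1)(1-\alpha)\Big\}+\eps\,.$$
The minimum is largest when its two terms agree, and it then equals $\gamma_m$. \qed
\end{proof}

\begin{remark}\label{rem:comp}
Suppose that $m\ge2$ and that each $\HH_i$ is the comparability graph of a given partial order. Then Theorem~\ref{thm:labels} holds with one class and one label, namely the set of elements less than or equal to $t$. The proofs of Propositions~\ref{prop:round} and~\ref{prop:search} go through with $d=m$, and the algorithm finds a common clique with at least $\omega^{(1-\eps)/m}$ vertices.
\end{remark}

\section{Hardness results}
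\label{sec:hard}
In this section we show that the exponent in Theorem~\ref{thm:main} has to decay almost like $1/m$. We rely on the following theorem of Dinur, Harsha and Kindler~\cite{DHK}, stated here in terms of constraints.

\begin{theorem}[\cite{DHK}]\label{thm:dhk}
There are constants $c_1,c_2,c_3>0$ and a polynomial-time map from 3SAT formulas of sufficiently large size $N$ to nonempty lists of at most $N^{c_1}$ constraints, with the following properties. The variables range over an alphabet of size at most $N$. Each constraint involves at most $t=\lceil(\log\log N)^{c_3}\rceil$ variables and can be evaluated in polynomial time. If the formula is satisfiable, some assignment satisfies all constraints. If it is not, every assignment satisfies at most a fraction $N^{-c_2}$ of them.
\end{theorem}

Our reduction is that of Feige, Goldwasser, Lov\'asz, Safra and Szegedy~\cite{FGLSS}, with the random sampling of Zuckerman~\cite{Zuck96}. The additional observation is that the conflicts caused by one query position form a perfect graph.

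\begin{theorem}\label{thm:hard}
Let $c>0$, let $\eta\in(0,1)$, and let $p$ be a polynomial. Suppose that a randomized algorithm, given any sufficiently large number $m$ of perfect graphs on $n$ vertices, runs in time $\exp\big((2\log n)^{p(m)}\big)$ and returns, with probability at least $2/3$, a common clique with at least $\omega^{c/m^{1-\eta}}$ vertices. Then 3SAT formulas of size $N$ can be decided in randomized time $2^{N^{o(1)}}$, and the randomized Exponential Time Hypothesis fails.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:dhk}. After adding dummy variables, each constraint has an ordered list of exactly $t$ distinct variables, and there are at most $tN^{c_1}$ variables. Under a uniformly random coloring of the variables with colors in $\irg1t$, a constraint has its $i$-th variable colored $i$ for all $i$ with probability $t^{-t}$. By the method of conditional expectations, we find a coloring for which this holds for at least a fraction $t^{-t}$ of the constraints, and we keep only those. If the formula is unsatisfiable and $N$ is large, every assignment now satisfies at most a fraction
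$$t^tN^{-c_2}\le s:=N^{-c_2/2}$$
of the constraints.

Put $u:=\lceil t^{2/\eta}\rceil$, $m:=tu$ and $M:=\lfloor s^{-u}\rfloor$. Draw $M$ tuples of $u$ constraints each, all $Mu$ draws being uniform and independent. A vertex consists of an index in $\irg1M$ and, for each of the $u$ constraints in the tuple with that index, a satisfying assignment to its $t$ variables. For each $(g,i)\in\irg1u\times\irg1t$, a vertex thus names one variable of color $i$, namely the $i$-th variable of its $g$-th constraint, and a value for it. Join two vertices in the conflict graph $\HH_{g,i}$ if, at position $(g,i)$, they name the same variable and different values. Each $\HH_{g,i}$ is a disjoint union of complete multipartite graphs, so all $m$ scenarios are perfect. The number of vertices is $n\le MN^m=N^{O(m)}$.

If the formula is satisfiable, a satisfying assignment selects one vertex for each index, and no two of these are in conflict. Hence $\omega\ge M$.

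Now let the formula be unsatisfiable. A common clique has at most one vertex for each index. For fixed $g$, each variable occurs only at the position given by its color. So the values named by the clique at the positions $(g,\cdot)$ are consistent and extend to an assignment $\pi_g$. For every index used by the clique and every $g$, the $g$-th constraint of the tuple is satisfied by $\pi_g$.

For fixed $\pi_1,\dots,\pi_u$, each index has this property with probability at most $s^u\le1/M$, independently of the others. The probability that at least $z:=\lceil N^{c_1+1}\rceil$ indices have it is at most
$$\binom Mz M^{-z}\le\frac1{z!}\le2^{1-z}\,.$$
There are at most $N^{utN^{c_1}}=2^{o(z)}$ choices of $\pi_1,\dots,\pi_u$. So $\omega<z$ with probability $1-o(1)$.

For large $N$ we have $M\ge N^{c_2u/3}$. Since $u\,m^{\eta-1}=m^\eta/t\ge t$, it follows that
$$M^{c/m^{1-\eta}}\ge N^{c\,c_2t/3}\ge z\,.$$
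We can therefore decide satisfiability by running the algorithm and checking whether it returns a common clique with at least $z$ vertices. Finally, $m=(\log\log N)^{O(1)}$, and so
$$(2\log n)^{p(m)}\le\exp\big((\log\log N)^{O(1)}\big)=N^{o(1)}\,.$$
Both the construction and the algorithm take time $2^{N^{o(1)}}$. \qed
\end{proof}

The conflict graphs in this proof are comparability graphs, so the lower bound also applies in the setting of Remark~\ref{rem:comp}.

\section{Conclusion}
\label{sec:concl}
Against an adversary who holds a fixed number $m$ of perfect graphs, the seeker can secure a fixed power of the optimum in quasi-polynomial time, although neither the convex relaxation nor the chromatic number of the backbone approximates the optimum. Under the randomized Exponential Time Hypothesis, the dependence of this power on $m$ is optimal up to a factor $m^{o(1)}$, in the sense of Theorem~\ref{thm:hard}. The parameters of the algorithm are far too large for computation, and the result is one about complexity.

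Three questions remain open. The first is whether a fixed power of $\omega$ can be guaranteed in polynomial time, already for two perfect scenarios. The second is whether the exponent $(1-\eps)/m$ of Remark~\ref{rem:comp} is attainable for all perfect graphs. The third is whether the rounding of Proposition~\ref{prop:round}, with practical parameters, can improve the solutions of first-order methods such as the one in~\cite{BFRS}.

\begin{thebibliography}{99}

\bibitem{Awerbuch} Awerbuch, B.: Complexity of network synchronization. J. ACM \textbf{32}, 804--823 (1985)

\bibitem{BarYehuda} Bar-Yehuda, R., Halld\'orsson, M.M., Naor, J., Shachnai, H., Shapira, I.: Scheduling split intervals. SIAM J. Comput. \textbf{36}, 1--15 (2006)

\bibitem{Bomze} Bomze, I.M.: Evolution towards the maximum clique. J. Global Optim. \textbf{10}, 143--164 (1997)

\bibitem{BFRS} Bomze, I., Faccio, C., Rinaldi, F., Spisso, G.: The maximum clique problem under adversarial uncertainty: a min-max approach. arXiv:2601.05644 (2026)

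\bibitem{BTTW} Bonnet, \'E., Thomass\'e, S., Tran, X.T., Watrigant, R.: An algorithmic weakening of the Erd\H os--Hajnal conjecture. In: Proc. ESA (2020)

\bibitem{BFP} Buci\'c, M., Fox, J., Pham, H.T.: Equivalence between Erd\H os--Hajnal and polynomial R\"odl and Nikiforov conjectures. arXiv preprint (2024)

\bibitem{CvB} Cames van Batenburg, W., Chudnovsky, M., Cook, L., Davies, J., Kim, S., Oum, S.: On the chromatic number of the union of comparability graphs. arXiv:2606.09415 (2026)

\bibitem{CPPT} Chudnovsky, M., Pilipczuk, M., Pilipczuk, M., Thomass\'e, S.: Quasi-polynomial time approximation schemes for the maximum weight independent set problem in $H$-free graphs. In: Proc. SODA (2020)

\bibitem{CSSS} Chudnovsky, M., Scott, A., Seymour, P., Spirkl, S.: Erd\H os--Hajnal for graphs with no 5-hole. Proc. Lond. Math. Soc. \textbf{126}, 997--1014 (2023)

\bibitem{DHK} Dinur, I., Harsha, P., Kindler, G.: Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In: Proc. STOC (2015)

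\bibitem{FGLSS} Feige, U., Goldwasser, S., Lov\'asz, L., Safra, S., Szegedy, M.: Interactive proofs and the hardness of approximating cliques. J. ACM \textbf{43}, 268--292 (1996)

\bibitem{Fox} Fox, J.: A bipartite analogue of Dilworth's theorem. Order \textbf{23}, 197--209 (2006)

\bibitem{FoxPach} Fox, J., Pach, J.: Computing the independence number of intersection graphs. In: Proc. SODA (2011)

\bibitem{GLS} Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)

\bibitem{Gyarfas} Gy\'arf\'as, A.: Problems from the world surrounding perfect graphs. Zastos. Mat. \textbf{19}, 413--441 (1987)

\bibitem{Hastad} H\aa stad, J.: Clique is hard to approximate within $n^{1-\eps}$. Acta Math. \textbf{182}, 105--142 (1999)

\bibitem{KW} Kleitman, D.J., Winston, K.J.: On the number of graphs without 4-cycles. Discrete Math. \textbf{41}, 167--172 (1982)

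\bibitem{LW} Littlestone, N., Warmuth, M.K.: The weighted majority algorithm. Inform. and Comput. \textbf{108}, 212--261 (1994)

\bibitem{Lovasz} Lov\'asz, L.: Normal hypergraphs and the perfect graph conjecture. Discrete Math. \textbf{2}, 253--267 (1972)

\bibitem{MS} Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Tur\'an. Canad. J. Math. \textbf{17}, 533--540 (1965)

\bibitem{ScottSeymour} Scott, A., Seymour, P.: Induced subgraphs of graphs with large chromatic number. I. Odd holes. J. Combin. Theory Ser. B \textbf{121}, 68--84 (2016)

\bibitem{SSS} Scott, A., Seymour, P., Spirkl, S.: Pure pairs. V. Excluding some long subdivision. Combinatorica \textbf{43}, 571--593 (2023)

\bibitem{SukTomon} Suk, A., Tomon, I.: Hasse diagrams with large chromatic number. Bull. Lond. Math. Soc. \textbf{53}, 747--758 (2021)

\bibitem{VV} Valiant, L.G., Vazirani, V.V.: NP is as easy as detecting unique solutions. Theoret. Comput. Sci. \textbf{47}, 85--93 (1986)

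\bibitem{Zuck96} Zuckerman, D.: On unapproximable versions of NP-complete problems. SIAM J. Comput. \textbf{25}, 1293--1304 (1996)

\bibitem{Zuck07} Zuckerman, D.: Linear degree extractors and the inapproximability of max clique and chromatic number. Theory Comput. \textbf{3}, 103--128 (2007)

\end{thebibliography}

\end{document}
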